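# A DOUBLY PROXIMAL-INDEFINITE ADMM: ACCELERATION BY THE CHOICE OF PARAMETERS ALONE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Indefinite proximal terms and two dual updates are used to enlarge the admissible parameter region of the alternating direction method of multipliers (ADMM). We show that they can also change its order of complexity. We consider two-block convex problems that have a saddle point and level-bounded subproblems, and we place a negative proximal term in both subproblems of the symmetric ADMM. Suppose the subproblems are solved exactly and a KKT error bound with constant $\kappa$ holds on a sufficiently large ball. Then suitable fixed parameters, with proximal weight $\gamma=\frac12+\frac1{2t}$ and $t\ge1$, give the complexity $\mathcal O(\max\{t,\kappa^2/t\}\log(1/\varepsilon))$. A two-variable example shows that no fixed penalty and dual stepsizes can improve this dependence on $(t,\kappa)$. The choice $t=\kappa$ reduces the classical factor $\kappa^2$ to $\kappa$, which is optimal among all linear-span splitting methods. With a linearly growing penalty and no error bound, the last iterate has objective gap and constraint violation $o(1/k)$. With sufficiently slow growth, the known rate exponent under a Hölder error bound is doubled. We also give a last-iterate bound for a stochastic variant with one smooth block.

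**Key words.** Convex optimization; Symmetric ADMM; Proximal-indefinite term; Error bound; Nonergodic rate; Lower complexity bound

**AMS subject classifications.** 90C25; 65K10; 65Y20

## 1. Introduction.

Many models in imaging and machine learning have the form

$$\min_{x,y}\big\{F(x,y):=f(x)+g(y)\ \big|\ Ax+By=b\big\},\tag{1.1}$$

where $f$ and $g$ are closed proper convex functions on $\mathbb R^{n_1}$ and $\mathbb R^{n_2}$, $A\in\mathbb R^{l\times n_1}$, $B\in\mathbb R^{l\times n_2}$ and $b\in\mathbb R^l$. With the augmented Lagrangian

$$\mathcal L_\beta(x,y,\lambda)=F(x,y)-\lambda^\top(Ax+By-b)+\frac\beta2\|Ax+By-b\|^2,$$

the symmetric proximal ADMM reads

$$\begin{cases}x^{k+1}\in\arg\min_x\ \mathcal L_\beta(x,y^k,\lambda^k)+\frac12\|x-x^k\|_S^2,\\ \lambda^{k+\frac12}=\lambda^k-\tau\beta(Ax^{k+1}+By^k-b),\\ y^{k+1}\in\arg\min_y\ \mathcal L_\beta(x^{k+1},y,\lambda^{k+\frac12})+\frac12\|y-y^k\|_T^2,\\ \lambda^{k+1}=\lambda^{k+\frac12}-s\beta(Ax^{k+1}+By^{k+1}-b).\end{cases}\tag{1.2}$$

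The classical method [9, 10] has $S=T=\mathbf 0$ and $(\tau,s)=(0,1)$. Larger regions for $(\tau,s)$ were found in [3, 12]. He, Ma and Yuan [13] showed that $T\succeq-(1-\gamma)\beta B^\top B$ with $\gamma>3/4$ is admissible for the classical stepsizes. Bai, Chen and Yu [2] combined such an indefinite $T$ with two dual updates, a stochastic $x$-solver and an expansion step. They proved an ergodic $\mathcal O(1/k)$ rate.

These extensions are meant to make the method faster, but their guarantees have the same order as those of the classical ADMM. For the classical method, the last iterate has objective gap and constraint violation $o(1/\sqrt k)$, and this exponent is tight [5]. Under an error bound with constant $\kappa$, the standard analysis gives $\mathcal O(\kappa^2\log(1/\varepsilon))$ iterations, cf. [11].

Better orders have been obtained by adding a mechanism to (1.2). Extrapolation gives a nonergodic $\mathcal O(1/k)$ rate [16, 21], which Li and Lin [16] showed to be optimal; see [7] for the stochastic case. Anchoring and related momentum schemes give $\mathcal O(1/k)$ and $o(1/k)$ residuals [22]. The recent method [24] allows indefinite proximal terms, but its acceleration also comes from anchoring. Restarting gives $\mathcal O(\kappa\log(1/\varepsilon))$ iterations under sharpness [1]; see also [8].

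This paper asks whether the parameters already present in (1.2) can produce these orders. Linear problems suggest that they might. A proximal matrix $-(1-\gamma)\beta A^\top A$ acts as an over-relaxation, or expansion, by the factor $1/\gamma$. Over-relaxing both blocks gives a square-root speedup for certain linear systems [23], for projections onto two subspaces [6] and for least squares with orthonormal blocks [18]. Those results rest on eigenvalue calculations. We prove that the speedup holds for the nonsmooth constrained problem (1.1), provided the dual stepsizes are matched to the proximal terms. We also determine how it depends on the degree of indefiniteness.

**Notations.** For a symmetric matrix $G$ we write $\|x\|_G^2=x^\top Gx$, even if $G$ is indefinite. The conjugate of a convex function $H$ is $H^*$, and $F^*$ is the optimal value of (1.1). For $c>0$ and $w=(v,\lambda)\in\mathbb R^l\times\mathbb R^l$, let $|w|_c^2=c^2\|v\|^2+\|\lambda\|^2$, and let $\operatorname{dist}_c$ be the associated distance. The letter $C$ denotes absolute constants whose value may change from line to line.

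## 2. Development of DPI-ADMM.

The following assumption is in force throughout. Its second part holds, for example, when $A$ and $B$ have full column rank.

**Assumption 2.1.** *The Lagrangian $\mathcal L_0$ has a saddle point, and the functions $f(x)+\|Ax\|^2$ and $g(y)+\|By\|^2$ have bounded level sets.*

By [20, Theorem 9.2], the functions

$$\varphi(v)=\inf\{f(x)\mid Ax=v\},\qquad \psi(v)=\inf\{g(y)\mid b-By=v\}$$

are then closed, proper and convex, and the infima are attained when finite. Through $v^*=Ax^*=b-By^*$, the saddle points correspond to the set

$$\Omega^*=\{(v^*,\lambda^*)\mid \lambda^*\in\partial\varphi(v^*),\ -\lambda^*\in\partial\psi(v^*)\}=V^*\times\Lambda^*.$$

Here $V^*$ and $\Lambda^*$ are the closed convex primal and dual solution sets of $\min(\varphi+\psi)$. Some of our results also use an error bound.

**Assumption 2.2.** *There are $w^\circ\in\Omega^*$, $R\in(0,\infty]$, $\kappa>0$ and $\theta\in(0,1]$ such that*

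$$\operatorname{dist}_c\big((v,\xi),\Omega^*\big)\le\kappa\,\big|(v-v',\ \xi+\xi')\big|_c^{\theta}\tag{2.1}$$

*whenever $\xi\in\partial\varphi(v)$, $\xi'\in\partial\psi(v')$ and $|(v,\xi)-w^\circ|_c\le R$.*

For every finite $R$, this holds with $\theta=1$ if $f$ and $g$ are piecewise linear-quadratic, by Robinson's theorem on polyhedral multifunctions [19]. This class contains the CT reconstruction model of [2]. If $f$ and $g$ are semialgebraic, it holds with some $\theta$ by the Łojasiewicz inequality.

---

**Alg. 2.1. Doubly Proximal-Indefinite ADMM (DPI-ADMM)**

**Parameters:** $\sigma>0$, $\ell\ge0$ and $\beta_0\ge c>\sigma+\ell$. Set $\beta_n=\beta_0+\ell n$ and $Q_n=(\beta_n-c)/2$.

**Initialization:** $x^0\in\operatorname{dom}f$, $y^0\in\operatorname{dom}g$, $\lambda^0\in\mathbb R^l$.

**For** $k=0,1,\dots$

1. $x^{k+1}\in\arg\min_x\ \mathcal L_{\beta_{2k}}(x,y^k,\lambda^k)-\frac{Q_{2k}}2\|A(x-x^k)\|^2$.
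2. $\lambda^{k+\frac12}=\lambda^k-\sigma(Ax^{k+1}+By^k-b)$.
3. $y^{k+1}\in\arg\min_y\ \mathcal L_{\beta_{2k+1}}(x^{k+1},y,\lambda^{k+\frac12})-\frac{Q_{2k+1}}2\|B(y-y^k)\|^2$.
4. $\lambda^{k+1}=\lambda^{k+\frac12}-\sigma(Ax^{k+1}+By^{k+1}-b)$.

**end**

---

The subproblems are convex and have the same form as those of the classical ADMM. If $\ell=0$ and $\beta_0=\beta=tc$, the algorithm is exactly (1.2) with

$$S=-(1-\gamma)\beta A^\top A,\quad T=-(1-\gamma)\beta B^\top B,\quad \gamma=\frac12+\frac1{2t},\quad \tau=s=\frac{\sigma}{tc}.\tag{2.2}$$

There are three main contributions.

(i) **Acceleration with fixed parameters.** Let Assumption 2.2 hold with $\theta=1$ on a large enough ball, and take $\sigma=c/3$. Then (2.2) needs $\mathcal O(\max\{t,\kappa^2/t\}\log(1/\varepsilon))$ iterations (Theorem 3.6). This is $\mathcal O(\kappa\log(1/\varepsilon))$ when $t$ is within a constant factor of $\kappa$, so the best tuning requires an estimate of $\kappa$.

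(ii) **Necessity of indefiniteness.** For each $t$, no fixed $\beta,\tau,s$ improve this order. For exact subproblems and fixed parameters, the proximal terms allowed in [2, 13] cannot beat $\kappa^2$. Order $\kappa$ requires both proximal weights to be within $\mathcal O(1/\kappa)$ of $1/2$ (Theorem 4.1 and Remark 4.1). No linear-span splitting method beats order $\kappa$ (Proposition 4.2).

(iii) **Acceleration without knowing $\kappa$.** For $\ell>0$, the last iterate has rate $o(1/k)$ under Assumption 2.1 alone (Theorem 3.5). Under Assumption 2.2 with $\theta<1$ on a large enough ball, and with $\sigma=c/3$ and small $\ell/c$, the distance to $\Omega^*$ is $\mathcal O(k^{-\theta/(1-\theta)})$ (Theorem 3.7). This is twice the exponent known for averaged iterations such as the classical ADMM [4]. For smooth $f$, injective $A$ and large enough $c$, an $\mathcal O(1/k)$ last-iterate rate holds in expectation for stochastic gradients with summable variances (Theorem 3.8).

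The orders $1/k$ and $\kappa$ were already available by the modified methods cited in Section 1. What is new, to our knowledge, is that the symmetric ADMM attains them through predetermined scalar parameters, with no extrapolated, averaged or anchor sequence and no restart. The tight dependence on $t$ is also new.

**Remark 2.1.** The $x$-subproblem can always be reduced to a proximal step. Take $r>\|A\|^2$ and $Z$ with $Z^\top Z=r\mathbf I-A^\top A$. Append a free variable $y'$ to $y$, with the constraint $Zx-y'=\mathbf 0$ and multiplier $\lambda'$. The new coefficient matrix of $x$ has Gram matrix $r\mathbf I$. Only $Z^\top y'$ and $Z^\top\lambda'$ need to be stored, and their updates involve $Z$ only through $Z^\top Z$. Our results apply to the enlarged problem, with its own error bound constant.

## 3. Convergence analysis.

We first merge the two blocks into one sequence and find a decreasing energy. We then bound its decrease over about $\beta_n/c$ iterations and derive the rates.

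### 3.1. Variational characterization.

Index the half-steps by $n$, and set

$$v_{2k-1}=Ax^k,\quad v_{2k}=b-By^k,\quad \lambda_n=\lambda^{n/2},\quad w_n=(v_n,\lambda_n),\quad d_n=v_n-v_{n-1}.$$

Thus $d_{2k}=-(Ax^k+By^k-b)$. Let

$$P_n=Q_n+c=\beta_n-Q_n,\qquad \delta=c-\sigma-\ell>0.$$

Given $w^*=(v^*,\lambda^*)\in\Omega^*$, put $u_n=v_n-v^*$, $\mu_n=(-1)^n(\lambda_n-\lambda^*)$ and

$$H_n(u)=\begin{cases}\varphi(v^*+u)-\varphi(v^*)-\langle\lambda^*,u\rangle,& n\text{ odd},\\ \psi(v^*+u)-\psi(v^*)+\langle\lambda^*,u\rangle,& n\text{ even}.\end{cases}$$

Both $H_n$ and $H_n^*$ are nonnegative and vanish at $\mathbf 0$. Writing $h_n=H_n(u_n)$, we have

$$h_n+h_{n-1}=\varphi(v_{n-1})+\psi(v_n)-F^*+\langle\lambda^*,d_n\rangle\qquad(n\text{ even}).\tag{3.1}$$

**Lemma 3.1.** *DPI-ADMM is well defined, and $f(x^k)=\varphi(v_{2k-1})$, $g(y^k)=\psi(v_{2k})$ for $k\ge1$. For all $n\ge0$,*

$$\mu_{n+1}=-\mu_n+\sigma d_{n+1},\qquad p_{n+1}:=\mu_n-P_nd_{n+1}+Q_nd_n\in\partial H_{n+1}(u_{n+1}).\tag{3.2}$$

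*Proof.* In Step 1 or Step 3, minimize first with $Ax$ or $By$ fixed. This shows that $v_{n+1}$ minimizes the sum of $\varphi$ (for even $n$) or $\psi$ (for odd $n$) and

$$-(-1)^n\langle\lambda_n,v\rangle+\frac{\beta_n}2\|v-v_n\|^2-\frac{Q_n}2\|v-v_{n-1}\|^2.$$

This quadratic has Hessian $P_n\mathbf I\succ\mathbf 0$, so the minimizer exists. Its optimality condition is the inclusion in (3.2). Steps 2 and 4 read $\lambda_{n+1}=\lambda_n-(-1)^n\sigma d_{n+1}$, which is the first relation. □

By the Fenchel equality,

$$e_n:=\langle p_n,u_n\rangle=h_n+H_n^*(p_n)\ge h_n\ge0\qquad(n\ge1).\tag{3.3}$$

Define

$$z_n=\mu_n+cu_n+2Q_nd_n,\qquad \Psi_n=\|z_n\|^2+\frac\delta\sigma\|\mu_n\|^2+\delta c\|u_n\|^2,$$

$$\Phi_n=\Phi_n(w^*)=\Psi_n+4Q_{n+1}h_n+4Q_nh_{n-1}.$$

Growing weights on function values, and a multiplier shifted by the residual, also appear in the analysis of extrapolated ADMM in [16].

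**Lemma 3.2.** *For every $w^*\in\Omega^*$ and $n\ge0$,*

$$\Phi_{n+1}+\delta(\beta_n+\beta_{n+1})\|d_{n+1}\|^2+4(c-\ell)e_{n+1}\le\Phi_n.\tag{3.4}$$

*Proof.* Let

$$\widetilde u_n=P_nu_{n+1}-Q_nu_{n-1}=cu_n+P_nd_{n+1}+Q_nd_n.$$

By (3.2) and $2P_n-c-\sigma=2Q_{n+1}+\delta$,

$$\widetilde u_n+p_{n+1}=z_n,\qquad \widetilde u_n-p_{n+1}=-\mu_n+cu_n+2P_nd_{n+1}=z_{n+1}+\delta d_{n+1}.\tag{3.5}$$

Subtracting the squared norms gives

$$4\langle p_{n+1},\widetilde u_n\rangle=\|z_n\|^2-\|z_{n+1}\|^2-\delta\langle d_{n+1},2z_{n+1}+\delta d_{n+1}\rangle.$$

Expand $z_{n+1}$ in the last term and use

$$2\langle d_{n+1},\mu_{n+1}\rangle=\frac{\|\mu_{n+1}\|^2-\|\mu_n\|^2}{\sigma}+\sigma\|d_{n+1}\|^2,$$

$$2\langle d_{n+1},u_{n+1}\rangle=\|u_{n+1}\|^2-\|u_n\|^2+\|d_{n+1}\|^2.$$

Since $\sigma+c+4Q_{n+1}+\delta=\beta_n+\beta_{n+1}$, we obtain the identity

$$4\langle p_{n+1},\widetilde u_n\rangle=\Psi_n-\Psi_{n+1}-\delta(\beta_n+\beta_{n+1})\|d_{n+1}\|^2.\tag{3.6}$$

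On the other hand, $H_{n+1}=H_{n-1}$, $Q_n\ge0$ and $Q_{n+2}=Q_n+\ell$. The subgradient inequality and (3.3) therefore give

$$\begin{aligned}\langle p_{n+1},\widetilde u_n\rangle&=ce_{n+1}+Q_n\langle p_{n+1},u_{n+1}-u_{n-1}\rangle\\&\ge(c-\ell)e_{n+1}+Q_{n+2}h_{n+1}-Q_nh_{n-1}.\end{aligned}$$

Together with (3.6), this is (3.4). □

**Remark 3.1.** In the limit $\delta=0$, the relations (3.5) have the form of a Peaceman–Rachford reflection through the point $\widetilde u_n$. Moreover, $u_{n+1}$ is a convex combination of $u_{n-1}$ and $\widetilde u_n/c$, with weight $c/P_n$ on the latter. So the negative proximal terms make the iterates themselves running averages of a sequence that is never formed.

### 3.2. Technical results under the error bound.

The right-hand side of (2.1) involves $p_n+p_{n+1}$, and the bound that (3.4) gives for this vector at a single index is too weak for acceleration. We shall instead average the subgradients, in the analysis only. An average of subgradients need not be a subgradient, so we first convert (2.1) into growth conditions on function values. The next lemma is in the spirit of Fercoq's smoothed gap [8].

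**Lemma 3.3.** *Let $c=1$, $t\ge1$ and $w^*\in\Omega^*$.*

*(a) Let $G=2t[H_1(u)+H_0(u')]+t^2\|u-u'\|^2<\infty$. Suppose (2.1) is valid for $(v,\xi)$ within distance $\|u\|+2\sqrt G$ of $w^*$. Then*

$$\operatorname{dist}(v^*+u,V^*)\le\sqrt G+\kappa(\sqrt G/t)^\theta.$$

*(b) Let $G=2t[H_1^*(p)+H_0^*(p')]+t^2\|p+p'\|^2<\infty$. Suppose (2.1) is valid for $(v,\xi)$ within distance $\|p\|+2\sqrt G$ of $w^*$. Then*

$$\operatorname{dist}(\lambda^*+p,\Lambda^*)\le\sqrt G+\kappa(\sqrt G/t)^\theta.$$

*Proof.* (a) Let $(\hat u,\hat u')$ minimize the strongly convex function

$$2t[H_1(\hat u)+H_0(\hat u')]+t^2\|\hat u-\hat u'\|^2+\|\hat u-u\|^2.$$

Comparison with $(u,u')$ gives $t^2\|\hat u-\hat u'\|^2+\|\hat u-u\|^2\le G$. The optimality conditions are

$$\hat p':=t(\hat u-\hat u')\in\partial H_0(\hat u'),\qquad \hat p:=-\hat p'-(\hat u-u)/t\in\partial H_1(\hat u).$$

Hence

$$|(\hat u-\hat u',\ \hat p+\hat p')|_1\le\sqrt G/t,\tag{3.7}$$

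and $|(\hat u,\hat p)|_1\le\|u\|+2\sqrt G$. Apply (2.1) to $(v,\xi)=(v^*+\hat u,\lambda^*+\hat p)$ and $(v',\xi')=(v^*+\hat u',-\lambda^*+\hat p')$. The claim follows because $\|\hat u-u\|\le\sqrt G$.

(b) Let $(\hat p,\hat p')$ minimize

$$2t[H_1^*(\hat p)+H_0^*(\hat p')]+t^2\|\hat p+\hat p'\|^2+\|\hat p-p\|^2.$$

Then $t^2\|\hat p+\hat p'\|^2+\|\hat p-p\|^2\le G$, and

$$\hat u':=-t(\hat p+\hat p')\in\partial H_0^*(\hat p'),\qquad \hat u:=\hat u'-(\hat p-p)/t\in\partial H_1^*(\hat p).$$

Thus $\hat p\in\partial H_1(\hat u)$ and $\hat p'\in\partial H_0(\hat u')$. Again (3.7) holds, and $|(\hat u,\hat p)|_1\le\|p\|+2\sqrt G$. We conclude as in (a). □

Let $\Phi_n^*=\min_{w^*\in\Omega^*}\Phi_n(w^*)$. The minimum exists because $\varphi$ and $\psi$ are affine on $V^*$, so $\Phi_n$ is continuous and coercive on $\Omega^*$. By Lemma 3.2, $\Phi_n^*$ is nonincreasing. If $\sigma=c/3$ and $\ell\le c/3$, then

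$$|w_n-w^*|_c^2\le3\Phi_n(w^*),\qquad \operatorname{dist}_c(w_n,\Omega^*)^2\le3\Phi_n^*.\tag{3.8}$$

**Lemma 3.4.** *There are absolute constants $C_0\ge1$ and $\eta\in(0,\frac12]$ with the following property. Let $\sigma=c/3$ and $0\le\ell\le c/3$, and let Assumption 2.2 hold with $R\ge C_0\sqrt{\Phi_0(w^\circ)}$. For even $n\ge0$, put $t=\beta_n/c$ and $n^+=n+2\lceil t\rceil+2$. Then*

$$\Phi_n^*-\Phi_{n^+}^*\ge\min\Big\{\eta\Phi_n^*,\ t^2\big(\eta\Phi_n^*/\kappa^2\big)^{1/\theta}\Big\}.\tag{3.9}$$

*Proof.* Dividing $f,g,\lambda,\beta_n,\sigma,\ell$ by $c$ replaces $\Phi_n$, $R$, $\kappa$ by $\Phi_n/c^2$, $R/c$, $\kappa c^{\theta-1}$. The statement is invariant under this change, so we take $c=1$.

Let $N=\lceil t\rceil$. Then $t\le\beta_j\le4t$ for $n\le j\le n^++1$. Choose $w^*$ attaining $\Phi_n^*$, and set

$$\Delta=\Phi_n^*-\Phi_{n^+}^*,\qquad \Xi=\Delta+\kappa^2(\Delta/t^2)^\theta.$$

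Since $\Phi_n(w^*)-\Phi_{n^+}(w^*)\le\Delta$, Lemma 3.2 and the Cauchy–Schwarz inequality give

$$\sum_{j=n+1}^{n^+}\big(t\|d_j\|^2+e_j\big)\le C\Delta,\qquad \sum_{j=n+1}^{n^+}\|d_j\|\le C\sqrt\Delta.\tag{3.10}$$

*Step 1: a good primal point.* By (3.3) and (3.10), one of the $N$ indices $m\in\{n+2,n+4,\dots,n+2N\}$ satisfies

$$2t(h_{m-1}+h_m)+t^2\|d_m\|^2\le C\Delta.\tag{3.11}$$

*Step 2: a good dual point.* For $0\le i\le N+1$, let

$$\pi_i=\frac{6i(N+1-i)}{N(N+1)(N+2)}.$$

These weights sum to one and satisfy $\pi_0=\pi_{N+1}=0$, $0\le\pi_i\le2/N$ and $|\pi_{i+1}-\pi_i|\le6/N^2$. Put

$$\bar p=\sum_{i=1}^N\pi_ip_{n+2i+1},\qquad \bar p'=\sum_{i=1}^N\pi_ip_{n+2i}.$$

By Jensen's inequality, (3.3) and (3.10), we have $H_1^*(\bar p)+H_0^*(\bar p')\le C\Delta/t$. Next, (3.2) gives

$$p_j+p_{j+1}=\Big(\sigma+\frac\ell2-1\Big)d_j-\Big(1-\frac\ell2\Big)d_{j+1}-\big(Q_{j+1}d_{j+1}-Q_{j-1}d_{j-1}\big).$$

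Take $j=n+2i$, multiply by $\pi_i$, and sum the last bracket by parts. There are no boundary terms, so

$$\|\bar p+\bar p'\|\le C\Big(\frac1N+\frac t{N^2}\Big)\sum_{j=n+1}^{n^+}\|d_j\|\le\frac{C\sqrt\Delta}{t}.$$

Consequently,

$$2t[H_1^*(\bar p)+H_0^*(\bar p')]+t^2\|\bar p+\bar p'\|^2\le C\Delta.\tag{3.12}$$

For even $j$ we have $\lambda^*+p_{j+1}=\lambda_j-P_jd_{j+1}+Q_jd_j$. Also $\|\lambda_j-\lambda_{j-1}\|=\sigma\|d_j\|$ for all $j\ge1$, and $\pi_iP_{n+2i}\le C$. Hence (3.10) yields

$$\|\lambda^*+\bar p-\lambda_m\|\le C\sqrt\Delta.\tag{3.13}$$

*Step 3: use of the error bound.* We have $\Delta\le\Phi_n^*\le\Phi_n(w^\circ)\le\Phi_0(w^\circ)$. By (3.8) and (3.13), each of $|w^*-w^\circ|_1$, $\|u_{m-1}\|$ and $\|\bar p\|$ is at most $C\sqrt{\Phi_0(w^\circ)}$. Therefore, for a large enough absolute constant $C_0$, Lemma 3.3 applies to $(u_{m-1},u_m)$ and to $(\bar p,\bar p')$. With (3.11)–(3.13), it gives

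$$\operatorname{dist}_1(w_m,\Omega^*)^2\le C\Xi.$$

*Step 4: change of the reference point.* Let $\hat w=(\hat v,\hat\lambda)$ be the projection of $w_m$ onto $\Omega^*$. Then

$$\|\hat\lambda-\lambda^*\|\le\|\lambda_m-\lambda^*\|\le C\sqrt{\Phi_n^*}.$$

By (3.1), replacing $w^*$ by $\hat w$ changes $h_m+h_{m-1}$ by $\langle\hat\lambda-\lambda^*,d_m\rangle$. Using (3.11) again, we get

$$\Phi_n^*-\Delta=\Phi_{n^+}^*\le\Phi_m(\hat w)\le C\Xi+C\sqrt{\Phi_n^*\Delta}\le\tfrac12\Phi_n^*+C\Xi.$$

Thus $\Phi_n^*\le\Xi/(2\eta)$ for an absolute constant $\eta\in(0,\frac12]$. One of the two terms of $\Xi$ is therefore at least $\eta\Phi_n^*$, which is (3.9). □

### 3.3. Iteration complexity.

The first result needs no error bound. Let $K=\sqrt{1+(\sigma+c)/\delta}$.

**Theorem 3.5.** *For any parameters allowed in Alg. 2.1, the sequence $\{w_n\}$ converges to some $\bar w\in\Omega^*$, and $\Phi_n(\bar w)\to0$. The sequence $\{(x^k,y^k)\}$ is bounded, and its cluster points solve (1.1). If $\ell>0$, then for all $w^*\in\Omega^*$ and $k\ge1$,*

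$$\|Ax^k+By^k-b\|\le\frac{K\sqrt{\Phi_{2k}}}{2\ell k},\qquad |F(x^k,y^k)-F^*|\le\frac{\Phi_{2k}+2K\|\lambda^*\|\sqrt{\Phi_{2k}}}{4\ell k},\tag{3.14}$$

*where $\Phi_{2k}\le\Phi_0$. In this case both quantities are $o(1/k)$.*

*Proof.* By Lemma 3.2, $\{w_n\}$ is bounded and $\sum_n(\beta_n\|d_n\|^2+h_n)<\infty$. Since $\sum_k1/\beta_{2k}=\infty$, there is a subsequence of even indices along which $w_n\to\bar w=(\bar v,\bar\lambda)$ and

$$\beta_n^2\big(\|d_n\|^2+\|d_{n+1}\|^2+\|d_{n+2}\|^2\big)+\beta_n(h_n+h_{n-1})\to0.\tag{3.15}$$

Along this subsequence $v_{n+1}$ and $v_{n+2}$ tend to $\bar v$, and (3.2) shows that

$$\partial\varphi(v_{n+1})\ni\lambda^*+p_{n+1}\to\bar\lambda,\qquad \partial\psi(v_{n+2})\ni-\lambda^*+p_{n+2}\to-\bar\lambda.$$

Subdifferentials have closed graphs, so $\bar w\in\Omega^*$. By (3.1), the limit (3.15) remains valid with $\bar w$ as the reference point. Hence $\Phi_n(\bar w)\to0$ along the subsequence. By monotonicity this holds for the whole sequence, and so $w_n\to\bar w$.

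Since $h_n\to0$ and $d_n\to0$, the values $f(x^k)$ and $g(y^k)$ are bounded and their sum tends to $F^*$. Assumption 2.1 and lower semicontinuity give the claims on $(x^k,y^k)$.

Finally,

$$2Q_n\|d_n\|\le\|z_n\|+\|\mu_n\|+c\|u_n\|\le K\sqrt{\Phi_n},\qquad 4Q_n(h_n+h_{n-1})\le\Phi_n.$$

With $Q_{2k}\ge\ell k$ and (3.1), these give (3.14). Taking $w^*=\bar w$ gives the rate $o(1/k)$. □

We now state the main result.

**Theorem 3.6.** *Let $t\ge1$, $\beta_0=tc$, $\ell=0$ and $\sigma=c/3$. That is, run (1.2) with the fixed parameters (2.2) and $\tau=s=1/(3t)$. Let Assumption 2.2 hold with $\theta=1$ and $R\ge C_0\sqrt{\Phi_0(w^\circ)}$. Then for all $k\ge0$,*

$$\frac13\operatorname{dist}_c(w_{2k},\Omega^*)^2\le\Phi_{2k}^*\le2\exp\Big(-\frac{\eta\,k}{3\max\{t,\ \kappa^2/t\}}\Big)\Phi_0^*.$$

*Proof.* Let $a=\eta\min\{1,t^2/\kappa^2\}\le\frac12$. By Lemma 3.4, each block of $\lceil t\rceil+1\le3t$ iterations multiplies $\Phi^*$ by at most $1-a$. Hence $\Phi_{2k}^*\le(1-a)^{-1}e^{-ak/(3t)}\Phi_0^*$. The first inequality is (3.8). □

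**Remark 3.2.** In Theorem 3.6, the initial energy, and hence the required radius, depends on $t$. A short initial phase removes this dependence. Let $\kappa\ge1$ and

$$D^2=|w_0-w^\circ|_c^2+c\,h_0,$$

where $h_0$ is taken at $w^\circ$. Run $\lceil3\kappa/2\rceil$ iterations with $\beta_0=c$ and $\sigma=\ell=c/3$. For these parameters $Q_0=0$ and $\Phi_0(w^\circ)\le3D^2$. Then freeze the penalty, which now equals $tc$ with $\kappa\le t\le3\kappa$.

Freezing doubles $\delta$ and decreases $Q_{n+1}$, so the new initial energy is at most $6D^2$. Thus, if $\theta=1$ and $R\ge3C_0D$, a total of $\mathcal O(\kappa\log(D/\varepsilon))$ iterations gives $\operatorname{dist}_c(w_{2k},\Omega^*)\le\varepsilon$ for any $\varepsilon\le D/2$. The implied constant is absolute.

**Theorem 3.7.** *Let Assumption 2.2 hold with $\theta<1$ and $R\ge C_0\sqrt{\Phi_0(w^\circ)}$. Take $\beta_0=c$, $\sigma=c/3$ and $0<\ell\le\eta(1-\theta)c/12$. Then*

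$$\Phi_n^*\le4\max\big\{\Phi_0^*,\ \kappa^{2/(1-\theta)}/\eta\big\}\,(1+\ell n/c)^{-2\theta/(1-\theta)}.$$

*In particular, $\operatorname{dist}_c(w_n,\Omega^*)=\mathcal O(n^{-\theta/(1-\theta)})$.*

*Proof.* Let $r=2\theta/(1-\theta)$ and $M=\kappa^{2/(1-\theta)}/\eta$. Define $n_0=0$, $n_{i+1}=n_i^+$, $t_i=\beta_{n_i}/c$ and $Y_i=t_i^r\Phi_{n_i}^*$. Since $t_{i+1}\le(1+6\ell/c)t_i$,

$$(t_{i+1}/t_i)^r\le e^\eta\le(1-\eta)^{-1}\le2.$$

If $Y_i\ge M$, the minimum in (3.9) equals its first entry, so $Y_{i+1}\le Y_i$. Otherwise $Y_{i+1}\le2M$. Hence $Y_i\le\max\{Y_0,2M\}$ for all $i$. For $n_i\le n\le n_{i+1}$, monotonicity gives $(\beta_n/c)^r\Phi_n^*\le2Y_i$. □

We finish with the setting of [2], where $f$ is smooth and only sampled gradients are used. The rank condition below can always be arranged by Remark 2.1.

**Theorem 3.8.** *Let $\ell>0$, let $A$ have full column rank, and let $f$ be differentiable with*

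$$f(x')\le f(x)+\langle\nabla f(x),x'-x\rangle+\frac\nu2\|A(x'-x)\|^2\quad\text{for all }x,x',$$

*where $0\le2\nu\le\delta$. In Step 1, replace $f(x)$ by $\langle G_k,x\rangle$. Assume that, conditionally on the past, $G_k$ has mean $\nabla f(x^k)$ and $\mathbb E\|G_k-\nabla f(x^k)\|_{(A^\top A)^{-1}}^2\le\varsigma_k^2$. Then (3.14) holds for the expectations of its left-hand sides, with $\Phi_{2k}$ replaced by*

$$\Phi_0+\delta(\beta_0+c)\|d_0\|^2+4\sum_{j<k}\varsigma_j^2.$$

*Proof.* Let $n=2k$ and $\omega_k=A(A^\top A)^{-1}(G_k-\nabla f(x^k))$. Define $p_{n+1}$ by the formula in (3.2), so that the identity (3.6) still holds. The new optimality condition is

$$\nabla f(x^k)=A^\top(\lambda^*+p_{n+1}-\omega_k).$$

By convexity and smoothness, for every $x$,

$$f(x^{k+1})-f(x)\le\langle\nabla f(x^k),x^{k+1}-x\rangle+\nu\big(\|d_{n+1}\|^2+\|d_n\|^2\big).$$

Add the cases $x=x^*$ and $x=x^k$ with weights $c$ and $Q_n$ to get

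$$P_nh_{n+1}-Q_nh_{n-1}\le\langle p_{n+1}-\omega_k,\widetilde u_n\rangle+\nu P_n\big(\|d_{n+1}\|^2+\|d_n\|^2\big).$$

Now $Q_{n+2}\le P_n$ and $4\nu P_n\le\delta(\beta_n+c)$. With $\widehat\Phi_k=\Phi_{2k}+\delta(\beta_{2k}+c)\|d_{2k}\|^2$, the identity (3.6) gives

$$\Phi_{n+1}\le\widehat\Phi_k-4\langle\omega_k,\widetilde u_n\rangle.$$

The $y$-step is exact, so (3.4) gives $\widehat\Phi_{k+1}\le\Phi_{n+1}$.

The $x$-subproblem is quadratic with Hessian $P_nA^\top A$. Hence $\widetilde u_n+\omega_k$ is determined by the past, and the conditional mean of $-\langle\omega_k,\widetilde u_n\rangle$ equals that of $\|\omega_k\|^2$. Therefore $\mathbb E\widehat\Phi_{k+1}\le\mathbb E\widehat\Phi_k+4\varsigma_k^2$. The bounds (3.14) use only (3.1) and the definition of $\Phi_{2k}$, so Jensen's inequality completes the proof. □

Suppose the sampled gradients have bounded variance and the batch sizes are $\lceil(k+1)^\varrho\rceil$. Theorem 3.8 then gives $\mathcal O(1/k)$ for $\varrho>1$ and $\mathcal O(k^{-1}\log k)$ for $\varrho=1$. These are the ergodic rates of [2, Theorem 3.9], now attained by the last iterate.

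## 4. Lower complexity bounds.

Let $\kappa\ge1$, and consider (1.1) with

$$x,y\in\mathbb R,\quad f=g=0,\quad b=\mathbf 0,\quad A,B\in\mathbb R^2\text{ unit vectors},\quad (A^\top B)^2=1-\kappa^{-2}.\tag{4.1}$$

Here $\varphi$ and $\psi$ are the indicator functions of two lines whose angle has sine $1/\kappa$. Their orthogonal complements form the same angle. Hence $\Omega^*=\{\mathbf 0\}$, and Assumption 2.2 holds with this $\kappa$, $\theta=1$, $R=\infty$ and every $c$.

The proximal matrices are scalars, which we write as $S=(\gamma_1-1)\beta$ and $T=(\gamma_2-1)\beta$. The subproblems are uniquely solvable exactly when $\gamma_1,\gamma_2>0$. In that case (1.2) is a linear iteration on $\mathbb R^4$. Its spectral radius $\rho$ is its worst asymptotic convergence factor.

**Theorem 4.1.** *Let $\beta,\gamma_1,\gamma_2>0$ and $\tau,s\in\mathbb R$ be arbitrary, and put $\Gamma=\gamma_1+\gamma_2-1$. If $\rho<1$ on (4.1), then $\tau+s>0$, $\Gamma>0$ and*

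$$1-\rho^2\le\frac4{\Gamma\kappa^2}.$$

*If moreover $\gamma_1=\gamma_2=\frac12+\frac1{2t}$ with $t\ge1$, then*

$$1-\rho^2\le\frac4{\max\{t,\ \kappa^2/t\}}.$$

*Proof.* By scaling $\lambda$ we may take $\beta=1$. Put $\alpha=\tau+s$ and $\zeta=z-1$. The equations for an eigenvalue $z$ are

$$\begin{aligned}(\gamma_1\zeta+1)x+A^\top B\,y-A^\top\lambda&=0,\\ (1+\tau)zA^\top B\,x+(\gamma_2\zeta+1+\tau)y-B^\top\lambda&=0,\\ \alpha zAx+(\alpha+s\zeta)By+\zeta\lambda&=\mathbf 0.\end{aligned}$$

Taking the Schur complement of the block $\zeta\mathbf I$, we find that $\gamma_1\gamma_2$ times the characteristic polynomial is

$$\chi(z)=\prod_{i=1}^2\big(\gamma_i\zeta^2+(1+\alpha)\zeta+\alpha\big)-(1-\kappa^{-2})\,z\,\big((1+s)\zeta+\alpha\big)\big((1+\tau)\zeta+\alpha\big).$$

As in Kahan's bound for over-relaxation [15], the product of the roots gives

$$\rho^4\ge\frac{|\chi(0)|}{\gamma_1\gamma_2}=\frac{|(1-\gamma_1)(1-\gamma_2)|}{\gamma_1\gamma_2}=\Big|1-\frac{\Gamma}{\gamma_1\gamma_2}\Big|.\tag{4.2}$$

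Hence $\Gamma>0$. Also $\chi(1)=\alpha^2\kappa^{-2}$, so $\alpha\ne0$.

The substitution $z=(w-1)/(w+1)$ identifies the open unit disc with the half-plane $\operatorname{Re}w>0$. With $k_i=4\gamma_i-2-\alpha$, it gives

$$(w+1)^4\chi=\prod_{i=1}^2(\alpha w^2-2w+k_i)-(1-\kappa^{-2})(w^2-1)\big((\alpha w-2)^2-(s-\tau)^2\big).\tag{4.3}$$

The coefficients of $w^4$, $w^3$ and $w$ are $\alpha^2\kappa^{-2}$, $-4\alpha\kappa^{-2}$ and $4\alpha\kappa^{-2}-8\Gamma$. All four roots have positive real part. So the monic quartic factors as $\prod_{i=1}^2(w^2-a_iw+b_i)$ with $a_i,b_i>0$, where

$$a_1+a_2=\frac4\alpha,\qquad a_1b_2+a_2b_1=\frac4\alpha\Big(\frac{2\Gamma\kappa^2}\alpha-1\Big).$$

Thus $\alpha>0$, and $b_i+1\ge2\Gamma\kappa^2/\alpha$ for some $i$. Every root satisfies

$$4\operatorname{Re}w=(1-|z|^2)|w+1|^2\ge(1-\rho^2)(|w|^2+1).$$

Add this over the two roots of the $i$th factor, whose squared moduli sum to at least $2b_i$. We obtain

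$$\frac{16}\alpha\ge4a_i\ge2(1-\rho^2)(b_i+1)\ge(1-\rho^2)\frac{4\Gamma\kappa^2}\alpha,$$

which is the first bound. For equal weights we have $\Gamma=1/t$, and (4.2) gives $1-\rho^2\le2/(t+1)$. The second bound follows. □

**Remark 4.1.** Theorem 4.1 has three consequences for fixed parameters and exact subproblems.

- The factor $\max\{t,\kappa^2/t\}$ in Theorem 3.6 is tight up to an absolute constant, whatever $\beta$, $\tau$ and $s$ are used.
- The proximal terms in [2, 13] have $\gamma_1\ge1$ and $\gamma_2>3/4$. They therefore give $1-\rho^2\le16/(3\kappa^2)$, and no enlargement of the dual stepsize region can change this order.
- For $\kappa=1$, the polynomial (4.3) splits, and convergence forces $\gamma_i>(2+\tau+s)/4$. This is the threshold known for the proximal augmented Lagrangian method [14]. Suppose the same parameters also achieve $1-\rho^2\ge1/(M\kappa)$ on (4.1) for some larger $\kappa$. Then $\Gamma\le4M/\kappa$, and hence

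$$\frac12<\gamma_1,\gamma_2<\frac12+\frac{4M}\kappa,\qquad 0<\tau+s<\frac{8M}\kappa.$$

Finally, the order $\kappa$ cannot be improved by leaving the family (1.2). Call a method *linear-span* if it starts from $\mathbf 0$, evaluates proximal maps of $\varphi$ and $\psi$ with arbitrary parameters at points in the span of earlier outputs, and returns a point in that span. This allows momentum, anchoring, restarts and adaptive scalar penalties. The following is a version of Nesterov's chain construction [17]; see [1] for a related bound.

**Proposition 4.2.** *For every $\kappa>2$ and $n\ge1$, there is a problem (1.1) with $\Omega^*=\{(v^*,\mathbf 0)\}$, $v^*\ne\mathbf 0$, that satisfies Assumption 2.2 with this $\kappa$, $\theta=1$, $R=\infty$ and every $c$. On this problem, the output $v$ of any linear-span method after $n$ evaluations satisfies*

$$\|v-v^*\|\ge2^{-1/2}(1-2/\kappa)^n\|v^*\|.$$

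*Proof.* Let $q=1-2/\kappa$ and $l=2n$. Let $J$ be the lower bidiagonal matrix with diagonal entries $1$ and subdiagonal entries $-q$, and let $v^*=(1,q,\dots,q^{l-1})^\top$. Let $U$ and $U'$ be the subspaces on which the odd and the even entries of $Jv$ vanish, respectively. Then $v^*\in U'$ and $U\oplus U'=\mathbb R^l$. Take $A=-B=\mathbf I$ and $b=\mathbf 0$, and let $f$ and $g$ be the indicator functions of $v^*+U$ and $U'$.

For $u\in U$ and $u'\in U'$, the vectors $Ju$ and $Ju'$ have disjoint supports. Since $(1-q)\|v\|\le\|Jv\|\le2\|v\|$ for all $v$,

$$\max\{\|u\|,\|u'\|\}\le\kappa\|u+u'\|.$$

For $\xi\in U^\perp$ and $\xi'\in U'^\perp$, write $\xi=u+u'$ to get

$$\|\xi\|^2=\langle\xi+\xi',u'\rangle\le\kappa\|\xi+\xi'\|\,\|\xi\|.$$

These two estimates identify $\Omega^*$ and prove (2.1).

The proximal maps are the projections onto $v^*+U$ and $U'$. Apart from the equation fixing the first coordinate to $1$, each set is defined by homogeneous equations on disjoint pairs of adjacent coordinates. So after $n$ evaluations, only the first $n$ coordinates can be nonzero. The last $n$ coordinates of $v^*$ have norm at least $2^{-1/2}q^n\|v^*\|$. □
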